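# A Sharp Bound on the Number of Labelings under Information Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case growth of the number of labelings whose information regularizer is at most $I$. For a connected covering of $n$ points, the relevant quantity is the ratio $\alpha$ of $I$ to the strength of the covering. There are at most $n^{(1+o(1))\alpha}$ such binary labelings, uniformly in $\alpha\ge 1$ and whatever the number, sizes and weights of the regions. The leading constant in the exponent is optimal. We also treat several classes and disconnected coverings, and estimate the logarithm of the count for every individual covering to within a factor $O(\log n)$.

## 1 Introduction

Information regularization [1] favors labelings that are nearly constant on given regions of the data. Its restrictiveness can be measured by the number $N(I)$ of labelings with regularizer at most $I$. For binary labels and uniform weights within regions, Corduneanu and Jaakkola [1, Theorem 2] give the bound

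$$\log_2 N(I)\le C(I)+I\cdot n\cdot t(\mathcal R)/\min_R P(R). \tag{1}$$

Here $I$ is in bits, $P(R)$ is the prior of region $R$, $C(I)$ counts groups of strongly overlapping regions, and $t(\mathcal R)\ge1$ is a covering multiplicity. They describe the bound as loose, and it exceeds $n$ once $I\ge\min_RP(R)$.

The strongest related results count cuts within a factor $\gamma$ of the minimum. For fixed $\gamma$ a graph has $O(n^{\lfloor2\gamma\rfloor})$ such cuts [2], with a recent refinement in [3]. For hyperedges of size at most $r$ the bound is $O(2^{r\gamma}n^{2\gamma})$ when $2\gamma$ is an integer [4]; see also [5]. This says nothing when a region holds all the points, and the exponential dependence on $r$ is unavoidable for general hypergraphs. The results of [6] for symmetric submodular functions require integer values, which the regularizer does not have.

We show that the information regularizer pays nothing for large regions or small priors. If $\sigma$ is the strength of the covering, defined below, and $\alpha=I/\sigma\ge1$, then with $q$ classes and arbitrary weights

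$$N(I)\le q\,\big(800\,q\,n\log_2 4\alpha\big)^{\alpha}.$$

For binary labels, examples match the logarithm of this bound up to a factor $1+o(1)$, for every integer $\alpha$ up to the point where all labelings can be feasible. The proof writes the regularizer as an average over random samples from the regions and builds a short code for the labels of a sample.

Sections 2 and 3 define the strength and the samples, Section 4 constructs the code, and Section 5 proves the bound. Extensions to arbitrary coverings and matching examples follow.

## 2 The counting problem

Let $\mathcal S$ be a set of $n\ge2$ points and let $\mathcal Y=\{1,\dots,q\}$, $q\ge2$. A *covering* $\mathcal R$ is a finite collection of regions $R\subseteq\mathcal S$, with a prior $P(R)$ and a distribution $P(x|R)$ on each region. A set may occur several times with different weights. Unlike [1], we allow any marginal distribution of $x$. We write $r$ for the size of the largest region. From here on entropies, and the cap $I$, are in nats, and $h$ is the binary entropy function.

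For a hard labeling $y:\mathcal S\to\mathcal Y$, the mutual information between point and label in $R$ is the entropy $H_R(y)$ of $y(x)$ under $P(x|R)$. The regularizer of [1] is therefore

$$J(y)=\sum_{R}P(R)H_R(y).$$

A labeling is *feasible* if $J(y)\le I$, and $N(I)$ is the number of feasible labelings.

The same formula defines $J(\pi)$ for a partition $\pi$ of $\mathcal S$ into any number $|\pi|$ of blocks. For a set $Z$, we write $J(Z)$ for the value at its indicator. Merging blocks does not increase $J$. By subadditivity of entropy, the value of a common refinement is at most the sum of the values of the partitions being refined.

By analogy with the strength of a graph [7], define the *strength* of the covering and the normalized cap as

$$\sigma=\min_{|\pi|\ge2}\frac{J(\pi)}{|\pi|-1},\qquad \alpha=\frac I\sigma. \tag{2}$$

Thus $\sigma$ is the lowest price per additional block. It is positive exactly when the covering is connected, ignoring memberships of zero weight. If $\alpha<1$, only the $q$ constant labelings are feasible. Until Section 6 we assume $\sigma>0$ and $\alpha\ge1$.

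## 3 The regularizer as a sampling experiment

Let $p$ be a distribution on $\mathcal S$. A *sample from $p$* is a list $X=(X_1,\dots,X_K)$ of independent draws from $p$, whose length is chosen independently with

$$\Pr[K=k]=\frac1{k(k-1)},\qquad k\ge2 .$$

This is the untruncated ideal soliton distribution [8]. Write $\pi[X]$ for the number of blocks of $\pi$ met by a list or set $X$, and $H_p(\pi)$ for the entropy of the block masses. Part (c) below is a form of the known expression for entropy in terms of the species accumulation curve [9].

**Lemma 1** *Let $p(Z)=f>0$, and let $M$ be the number of entries of $X$ in $Z$.*

*(a) $\Pr[M=1]=f\ln(1/f)$. For $i\ge2$, $\Pr[M=i]=\frac f{i(i-1)}$ and $\mathbb E[K-1\mid M=i]=\frac{i-1}f$.*

*(b) $\Pr[M\ge2]=f$, and given this event the entries in $Z$ form a sample from $p(\cdot|Z)$.*

*(c) $\mathbb E\,\pi[X]-1=H_p(\pi)$ for every partition $\pi$. In particular $\Pr[0<M<K]=h(f)$.*

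**Proof** We have $\Pr[M=1]=\sum_{k\ge2}f(1-f)^{k-1}/(k-1)=f\ln(1/f)$. For $k\ge i\ge2$,

$$\Pr[K=k,\,M=i]=\frac f{i(i-1)}\cdot\binom{k-2}{i-2}f^{i-1}(1-f)^{k-i}.$$

The second factor is the probability that, in independent trials with success probability $f$, success number $i-1$ occurs at trial $k-1$. This waiting time has mean $(i-1)/f$, which proves (a). Given $M$, the entries in $Z$ are independent draws from $p(\cdot|Z)$, so (b) follows. Finally, a block of mass $f$ is met with probability $f+f\ln(1/f)$, and summing over blocks gives (c). $\square$

A *sample from the covering* is obtained by drawing $R$ from its prior and then a sample from $P(\cdot|R)$. For such a sample,

$$J(\pi)=\mathbb E\,\pi[X]-1. \tag{3}$$

In particular $J(Z)$ is the probability that $Z$ splits the sample, so it is the cut function of a weighted hypergraph with hyperedges of size at most $r$. A sample meeting $b\ge2$ blocks is split by $b\le2(b-1)$ of them. Hence

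$$\sum_{B\in\pi}J(B)\le2J(\pi). \tag{4}$$

If $\mu$ is the least regularizer of a nonconstant binary labeling, it follows that $\mu/2\le\sigma\le\mu$.

## 4 Coding the labels of a sample

### 4.1 The number of patterns on a set

Let $\mathcal F=\{Z\subseteq\mathcal S:J(Z)\le I\}$. This family is closed under complements and contains every class of every feasible labeling. We first bound its VC dimension, as was done for graph cuts in [10]. The argument combines Assouad's use of binary words [11] with a count of the cells formed by a few small cuts, as in [12].

**Lemma 2** *The VC dimension $d$ of $\mathcal F$ satisfies $d-1\le\alpha\lceil\log_2d\rceil$. Consequently $d-1\le2\alpha\log_24\alpha$.*

**Proof** Give the points of a shattered set of size $d$ distinct binary words of length $b=\lceil\log_2d\rceil$. For each position, choose a member of $\mathcal F$ that selects from this set the points with a one in that position. These $b$ members generate a partition $\pi$ with $|\pi|\ge d$ and $J(\pi)\le bI$. Thus $\sigma(d-1)\le bI$.

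For the second claim put $u=d-1$, $v=\log_24\alpha\ge2$ and $u_0=2\alpha v$, and suppose $u>u_0$. The first claim gives $u\le\alpha\log_22u$. But $u/\log_22u$ is increasing for $u\ge2$, and $\log_22u_0=v+\log_2v\le2v$. Hence $u/\log_22u>u_0/(2v)=\alpha$, a contradiction. $\square$

Set

$$D=\min\{r-1,\ \lfloor2\alpha\log_24\alpha\rfloor\}\ge1,\qquad\Phi(u)=\sum_{i=0}^D\binom ui. \tag{5}$$

The Sauer–Shelah lemma [13] states that a family of VC dimension at most $D$ on $u$ points has at most $\Phi(u)$ members. We also use the standard estimate $\Phi(u)\le(eu/D)^D$ for $u\ge D$.

A *trace* on $B$ is a set $Z\cap B$ with $Z\in\mathcal F$. If $B$ is a nonempty subset of a region, then

$$\#\{\text{traces on }B\}\le2\,\Phi(|B|-1). \tag{6}$$

Indeed, if $D=r-1$ the right side is $2^{|B|}$. Otherwise fix $x_0\in B$. By closure under complements, half of the traces avoid $x_0$, and if these shatter $T$ then $\mathcal F$ shatters $T\cup\{x_0\}$. They therefore have VC dimension at most $d-1\le D$ on $B\setminus\{x_0\}$.

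### 4.2 The code

Fix $0<\varepsilon\le1$. For $i,j\ge1$ define

$$\ell(i,j)=\ln\min\Big\{(i+1)\tbinom{i+j-1}{i-1},\ (j+1)\tbinom{i+j-1}{j-1},\ \Phi(i+j-1)\Big\},\qquad \Lambda(i,j)=\ln\tfrac1\varepsilon+\ell(i,j),$$

and let $\ell=\Lambda=0$ when $ij=0$. Both functions are nonnegative, symmetric and nondecreasing in each argument. We think of $\Lambda(i,j)$ as the cost of announcing that a set is split into $i$ and $j$ points, and then describing the split.

Classes are described one at a time. If a set or list $A$ has $a_c$ entries with label $c$ under $y$, put

$$L_y(A)=\sum_{c=2}^q\Lambda(a_c,\ a_1+\dots+a_{c-1}).$$

Deleting entries of $A$ cannot increase $L_y(A)$. The next lemma shows that these are valid code lengths, up to a small charge per point.

**Lemma 3** *Let $Y$ be a random feasible labeling and $Y_A$ its restriction to a nonempty subset $A$ of a region. Then*

$$H(Y_A)\le\ln q+4\varepsilon q(|A|-1)+\mathbb E\,L_Y(A).$$

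**Proof** Put $\delta=4\varepsilon(|A|-1)$. Let $B\subseteq A$ have $b\ge2$ points. Bound $e^{-\ell}$ by the sum of the reciprocals of the three terms in the minimum. Summing over traces $Z\ne\emptyset,B$ and using (6),

$$\sum_Ze^{-\Lambda(|Z|,\,b-|Z|)}\le\varepsilon\Big(2\sum_{i=1}^{b-1}\frac b{i(i+1)}+2\Big)=2\varepsilon b\le\delta. \tag{7}$$

For $b=1$ the sum is empty.

For nonempty $B\subseteq A$, let $S_c(B)=\sum_ze^{-L_z(B)}$, where $z$ ranges over maps $B\to\{1,\dots,c\}$ all of whose classes are traces on $B$. We claim that $S_c(B)\le c(1+\delta)^{c-1}$, which is clear for $c=1$. For $c\ge2$, group the maps by $Z=z^{-1}(c)$. The case $Z=B$ contributes at most $1$, and $Z=\emptyset$ contributes at most $S_{c-1}(B)$. Any other trace contributes at most $e^{-\Lambda(|Z|,|B\setminus Z|)}S_{c-1}(B\setminus Z)$. By (7) and induction,

$$S_c(B)\le1+(1+\delta)(c-1)(1+\delta)^{c-2}\le c(1+\delta)^{c-1}.$$

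Every value of $Y_A$ occurs in the sum $S_q(A)$. Nonnegativity of relative entropy gives $H(Y_A)\le\mathbb EL_Y(A)+\ln S_q(A)$, and $\ln S_q(A)\le\ln q+q\delta$. $\square$

On a sample, the expected code length is proportional to the entropy of the label.

**Lemma 4** *For every labeling $y$ and a sample $X$ from any distribution $p$,*

$$\mathbb E\,L_y(X)\le\kappa\,H_p(y),\qquad\text{where }\kappa=\ln(D/\varepsilon)+3.5 .$$

**Proof** With $Z$, $f$ and $M$ as in Lemma 1, we first show that

$$\mathbb E\,\Lambda(M,K-M)\le\kappa\,h(f). \tag{8}$$

Both sides vanish if $Z$ has mass $0$ or $1$, so by symmetry assume $0<f\le1/2$. By Lemma 1(c), the term $\ln(1/\varepsilon)$ contributes $h(f)\ln(1/\varepsilon)$. We bound $\mathbb E\,\ell(M,K-M)$ on three ranges of $M$, using Lemma 1(a).

If $M=1$ then $\ell\le\ln2$. This range contributes at most $0.7f\ln(1/f)$.

If $M=i$ with $2\le i\le D$, we use the first term in the minimum. A binomial probability is at most one, so

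$$\ln\binom{K-1}{i-1}\le(i-1)\ln\frac1f+(K-i)\ln\frac1{1-f}.$$

Since $\mathbb E[K-i\mid M=i]=(i-1)(1-f)/f$, the right side has conditional mean $(i-1)h(f)/f$. This range therefore contributes at most

$$h(f)\sum_{i=2}^D\frac1i+f\sum_{i\ge2}\frac{\ln(i+1)}{i(i-1)}\le h(f)\ln D+1.6f .$$

Here summation by parts shows that the last series equals $\ln3+\sum_{i\ge3}\frac{\ln(1+1/i)}{i-1}\le\ln3+\frac12<1.6$.

If $M=i>D$, then $K-1\ge D$ and $\ell\le D\ln(e(K-1)/D)$. By Jensen's inequality this range contributes at most

$$\sum_{i>D}\frac{fD}{i(i-1)}\Big(1+\ln\frac1f+\ln\frac{i-1}D\Big)\le f\Big(1+\ln\frac1f+\int_D^\infty\frac D{u^2}\ln\frac uD\,du\Big)=f\Big(2+\ln\frac1f\Big).$$

Adding the three ranges gives

$$\mathbb E\,\ell\le h(f)\ln D+1.7f\ln(1/f)+3.6f.$$

On $[0,1/2]$, concavity gives $-(1-f)\ln(1-f)\ge f\ln2$ and $h(f)\ge2f\ln2$. Hence

$$1.7f\ln(1/f)+3.6f\le1.7h(f)+(3.6-1.7\ln2)f\le3.5h(f),$$

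which proves (8).

Now let $f_c$ be the mass of class $c$ and $F_c=f_1+\dots+f_c$. Term $c$ of $L_y(X)$ depends only on the entries with label at most $c$, and vanishes unless there are at least two of them. By Lemma 1(b) and (8), its mean is at most $\kappa F_c\,h(f_c/F_c)$, read as zero if $F_c=0$. The chain rule gives $\sum_{c\ge2}F_c\,h(f_c/F_c)=H_p(y)$. $\square$

## 5 Strength and the number of labelings

It remains to pass from samples to the whole of $\mathcal S$. We use an analogue of Shearer's inequality [14], with the covering hypothesis replaced by weak partition connectivity [15]. A related argument, for affine dimension, appears in list decoding [16].

Call a function $G$ on the nonempty subsets of a finite set $V$ *admissible* if it is nonnegative, vanishes on singletons, and satisfies

$$G(A\cup B)+G(A\cap B)\le G(A)+G(B)\quad\text{whenever }A\cap B\ne\emptyset .$$

**Lemma 5** *Let $w\ge0$ be weights on the nonempty subsets of $V$ such that $\sum_Uw(U)(\pi[U]-1)\ge|\pi|-1$ for every partition $\pi$ of $V$. For admissible $G$ and $\tau\ge0$,*

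$$G(V)\le\sum_Uw(U)\,G(U), \tag{9}$$

$$G(V)-\tau(|V|-1)\le\sum_Uw(U)\max_{\emptyset\ne A\subseteq U}\big[G(A)-\tau(|A|-1)\big]. \tag{10}$$

**Proof** We use induction on $|V|$, the case $|V|=1$ being trivial. Let $B$ minimize $G(B)/(|B|-1)$ among sets with at least two points, and let $\theta\ge0$ be the minimum. Then $F(A)=G(A)-\theta(|A|-1)$ is admissible and $F(B)=0$.

Contract $B$ to one point, and write $A'$ for the image of a set $A$. Define $G'$ on the nonempty subsets of $V'$ by applying $F$ to the full preimage. Then $G'$ is admissible. The images $U'$ with weights $w(U)$ satisfy the partition hypothesis, because partitions of $V'$ lift to partitions of $V$. Moreover $G'(V')=F(V)$, and

$$G'(A')\le F(A)\quad\text{for all nonempty }A\subseteq V. \tag{11}$$

This is an equality if $A$ misses $B$. Otherwise $G'(A')=F(A\cup B)\le F(A)+F(B)-F(A\cap B)\le F(A)$.

By induction and (11), $F(V)\le\sum_Uw(U)F(U)$. The hypothesis for the partition into singletons gives $\theta(|V|-1)\le\sum_Uw(U)\,\theta(|U|-1)$. Adding the two inequalities proves (9).

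If $\tau\le\theta$, then $G(A)-\tau(|A|-1)$ is admissible, and (10) follows by applying (9) to it. Otherwise put $\tau'=\tau-\theta>0$. Then

$$G(V)-\tau(|V|-1)=F(V)-\tau'(|V|-1)\le G'(V')-\tau'(|V'|-1).$$

Apply (10) inductively to $G'$ and $\tau'$. Each nonempty subset of $U'$ is the image $A'$ of a set $A\subseteq U$ of the same size. For this $A$, (11) gives

$$G'(A')-\tau'(|A'|-1)\le F(A)-\tau'(|A|-1)=G(A)-\tau(|A|-1),$$

and (10) follows. $\square$

**Theorem 6** *For every covering with strength $\sigma>0$, every number of classes $q\ge2$, and every cap $I$ with $\alpha=I/\sigma\ge1$,*

$$N(I)\le q\,\big(800\,q\,n\log_24\alpha\big)^\alpha. \tag{12}$$

*More precisely, if $\alpha\le n$ and $D$ is given by (5), then $N(I)\le q\,(400\,q\,nD/\alpha)^\alpha$.*

**Proof** For $\alpha>n$, (12) follows from $N(I)\le q^n$. Assume $\alpha\le n$, and set $\varepsilon=\alpha/(4qn)$ and $\tau=4\varepsilon q=\alpha/n$.

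Let $Y$ be uniform on the feasible labelings. Feasibility is preserved by permuting the classes, so each $Y(x)$ is uniform on $\mathcal Y$. By monotonicity and submodularity of entropy, $G(A)=H(Y_A)-\ln q$ is admissible. Also $G(\mathcal S)=\ln(N(I)/q)$.

Let $X$ be an independent sample from the covering, and let $\sigma w(U)$ be the probability that its set of entries is $U$. By (2) and (3), $w$ satisfies the hypothesis of Lemma 5. For any nonempty set $A$ of entries of $X$, Lemma 3 and the monotonicity of $L$ give

$$G(A)-\tau(|A|-1)\le\mathbb E_YL_Y(A)\le\mathbb E_YL_Y(X).$$

We apply (10), and then Lemma 4 within each region:

$$\ln\frac{N(I)}q\le\tau n+\frac1\sigma\,\mathbb E_Y\mathbb E_XL_Y(X)\le\alpha+\frac\kappa\sigma\,\mathbb E\,J(Y)\le\alpha(1+\kappa)=\alpha\ln\frac{4e^{4.5}\,q\,nD}\alpha .$$

Both claims follow, since $4e^{4.5}<400$ and $D\le2\alpha\log_24\alpha$. $\square$

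For fixed $q$, the theorem and the trivial bound $q^n$ give $\ln N(I)\le\alpha(\ln n+O(\ln\ln n))$, uniformly over coverings and over $\alpha\ge1$.

To compare with cut counting, take $q=2$ and $\gamma=I/\mu\ge1$. Since $\sigma\ge\mu/2$,

$$N(I)\le2\,(1600\,n\log_28\gamma)^{2\gamma}.$$

The factor $2^{r\gamma}$ that results from applying [4] to the hypergraph in (3) is thus replaced by one that does not depend on $r$.

## 6 Extensions

### 6.1 Weakly connected coverings

A single weak link makes $\sigma$ small, although it should free only one more label. We can separate such links first, using the principal partitions of [17]. The number of resulting blocks plays the role of $C(I)$ in (1).

**Theorem 7** *Consider any covering, connected or not. Let $0<s\le I$, let $\beta=I/s$, and let $\pi$ minimize $J(\pi)-s|\pi|$ over all partitions. Then*

$$N(I)\le q^{|\pi|}\big(800\,q\,n\log_24\beta\big)^\beta.$$

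**Proof** We may assume $|\pi|<n$. Replace each region $R$ by its intersections of positive mass with the blocks $B\in\pi$, giving $R\cap B$ the prior $P(R)P(B|R)$ and the conditional weights. Choose a root in each block and identify all the roots. This yields a covering of $n-|\pi|+1$ points, with regularizer $J'$.

A partition $\rho'$ of these points induces a partition of each block of $\pi$, and hence a refinement $\rho$ of $\pi$. The block containing the root gives $|\pi|$ blocks of $\rho$, and each other block gives at least one. By the chain rule and the choice of $\pi$,

$$J'(\rho')=J(\rho)-J(\pi)\ge s(|\rho|-|\pi|)\ge s(|\rho'|-1).$$

So the new covering has strength at least $s$.

Given a feasible $y$, shift the labels cyclically within each block so that its root has label $1$. The result is a labeling $y'$ of the new points. It satisfies $J'(y')\le J(y)\le I$, since conditioning on the block cannot increase entropy. The original labels of the roots, together with $y'$, determine $y$. By Theorem 6 and symmetry among the classes, at most $(800\,qn\log_24\beta)^\beta$ feasible labelings $y'$ give the root label $1$. This also holds if the new strength exceeds $I$, when there is only one such labeling. $\square$

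### 6.2 A two-sided estimate for every covering

Let $m(I)$ be the largest number of blocks in a partition with $J(\pi)\le I$. For fixed $q$, this number determines $\ln N(I)$ to within a factor $O(\ln n)$.

**Corollary 8** *For every covering and every $I>0$, with $m=m(I)$,*

$$q^m\le N(I)\le q^m\big(800\,q\,n\log_28m\big)^{2m}.$$

**Proof** Every labeling that is constant on the blocks of a partition with $J(\pi)\le I$ is feasible. This gives the lower bound.

For the upper bound we use the usual device of isolating the cheapest blocks (see, e.g., [3, Lemma 1]). Put $s=I/(2m)$ and let $|\pi|>m$. Keep the $m$ blocks with the smallest $J(B)$ and merge the rest. The resulting partition has $m+1$ blocks, so its value exceeds $I$. By subadditivity and (4), that value is at most $2mJ(\pi)/|\pi|$. Thus $J(\pi)-s|\pi|>0$, whereas the partition with one block gives $-s$. The minimizer in Theorem 7 therefore has at most $m$ blocks, and $\beta=2m$. $\square$

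## 7 Examples

Throughout this section $q=2$ and the weights within regions are uniform, as in (1).

Suppose a region of size $u\ge2$ is divided into blocks of sizes $u_1,\dots,u_b$. Convexity gives $u_i\ln u_i\le(u_i-1)\,u\ln u/(u-1)$. The entropy of the division therefore satisfies

$$\ln u-\frac1u\sum_iu_i\ln u_i\ge(b-1)\frac{\ln u}{u-1}, \tag{13}$$

with equality for $b=u$. A connected covering has $\sum_R(\pi[R]-1)\ge|\pi|-1$, and $\ln u/(u-1)$ is decreasing. Hence $\sigma\ge\min_RP(R)\cdot\ln r/(r-1)$, and Theorem 6 gives, as $n\to\infty$,

$$\ln N(I)\le\ln2+(1+o(1))\,\frac I{\min_RP(R)}\cdot\frac{(r-1)\ln n}{\ln r}.$$

Even this crude estimate of $\sigma$ replaces the factor $n\,t(\mathcal R)$ in (1), up to $1+o(1)$, by a factor that is always below $n$ and is $O(\ln n)$ for regions of bounded size.

Two coverings show that Theorem 6 is sharp. Both have the uniform marginal required in [1].

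- The *chain* has regions $\{x_i,x_{i+1}\}$ with prior $1/n$, and regions $\{x_1\}$ and $\{x_n\}$ with prior $1/(2n)$. Each split pair costs $(\ln2)/n$, and this is also the strength.
- The *single region* is $\mathcal R=\{\mathcal S\}$. By (13) its strength is $\ln n/(n-1)$, so all $2^n$ labelings are feasible once $\alpha\ge(n-1)/\log_2n$.

**Theorem 9** *Let $N^*(n,\alpha)$ be the largest value of $N(\alpha\sigma)$ over connected coverings of $n$ points, with binary labels. Uniformly over integers $1\le\alpha\le(n-1)/\log_2n$, as $n\to\infty$,*

$$\ln N^*(n,\alpha)=\alpha\big(\ln n+O(\ln\ln n)\big).$$

*For a fixed integer $\alpha\ge1$, $N^*(n,\alpha)=\Theta(n^\alpha)$.*

**Proof** The upper bounds follow from Theorem 6. The chain has at least $\binom{n-1}\alpha\ge((n-1)/\alpha)^\alpha$ feasible labelings. This gives the lower bounds for $\alpha\le\ln n$.

For $\alpha>\ln n$ take the single region, for which $I=\alpha\ln n/(n-1)\le\ln2$. Choose $f\le1/2$ with $h(f)=I$, and put $k=\lfloor nf\rfloor$. Every labeling with $k$ points in the first class is feasible. Subadditivity of $h$ gives

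$$nh(k/n)\ge nI-nh(1/n)\ge\alpha\ln n-\ln(en).$$

The standard bound $\binom nk\ge e^{nh(k/n)}/(n+1)$ [18] now yields $N(I)\ge n^\alpha/(en(n+1))$. Since $\alpha>\ln n$, the logarithm of this is at least $\alpha\ln n-O(\alpha)$. $\square$

The single region also attains the first bound of Lemma 2. If $n$ is a power of two and $I=\ln2$, then $d=n$ and $d-1=\alpha\log_2d$.

Finally, combine the two coverings and halve all priors. Then $r=n$, $\min_RP(R)=1/(4n)$ and $\sigma\ge(\ln2)/(2n)$. As soon as a nonconstant labeling is feasible, neither (1) nor the bound of [4] improves on $2^n$. Theorem 6 gives $O(n^\alpha)$ for every fixed $\alpha$.

## 8 Discussion

A cap of $I$ on the information regularizer leaves at most $(1+o(1))(I/\sigma)\ln n$ nats of freedom in a binary labeling, apart from the choice of one label. A chain with few cuts and a single large region both reach this value. The result depends on the shape of the entropy near zero. If $h$ were replaced by a symmetric penalty $g$ increasing on $[0,1/2]$, all $2^n$ labelings of the single region would cost at most $g(1/2)/g(1/n)$ times the cheapest nonconstant one. A bound of the form $n^{O(I/\mu)}$ would then force $g(1/n)=O(\ln n/n)$, which is exactly the order of $h(1/n)$.

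Two finer questions remain open. We do not know whether the factor $\log_24\alpha$ in (12) can be removed. Nor do we know whether, for fixed non-integer $\alpha$, the exponent can be rounded down to $\lfloor\alpha\rfloor$ for regions of arbitrary size. The tree-packing argument of [2] achieves this when all regions are pairs.
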